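\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tb}{\ddot{\beta}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat{\varepsilon}}
\newcommand{\Sc}{\bar{S}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\tl}{\tilde{\lambda}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf A short proof of the sharp oracle inequality for square-root
regression problems with a generalized elastic-net regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
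In this paper, we give a short and self-contained proof of the oracle inequality
of Tang, Wang, Sun and Toh for square-root regression with a weakly decomposable
norm and two proximal terms. The key step is to bound the residual from below by
projecting it onto the noise vector. This step needs neither optimality
conditions nor a preliminary bound on the prediction error, and it makes the
non-overfitting assumption unnecessary. In the original statement, a factor equal
to the norm of the noise is missing from two constants. We prove the corrected
inequality for all values of the proximal parameters. We also prove the
inequality as printed for exactly those values of the proximal parameters and the
noise norm for which it is true, and give counterexamples for the others.
\end{abstract}

\section{Introduction}

A basic task in high-dimensional statistics is to recover a sparse vector
$\tb\in\R^n$ from the observations
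\[
b=X\tb+\eps,
\]
where the matrix $X\in\R^{m\times n}$ is known and the noise $\eps\in\R^m$ is
not. The square-root Lasso (srLasso) of Belloni, Chernozhukov and Wang
\cite{BCW11} minimizes $\norm{X\beta-b}+\lambda\norm{\beta}_1$, with
$\norm{\cdot}$ the Euclidean norm, and can be tuned without knowing the noise
level. Stucky and van de Geer \cite{SvdG17} replaced the $\ell_1$ norm by a
weakly decomposable norm $p$ and proved a sharp oracle inequality, that is, one
with the constant $1$ in front of the approximation error. Tang, Wang, Sun and
Toh \cite{TWST} extended that result to the problem
\begin{equation}\label{eq:prob}
\min_{\beta\in\R^n}\Big\{\norm{X\beta-b}+\lambda p(\beta)
+\frac{\sigma}{2}\norm{\beta}^2+\frac{\tau}{2}\norm{X\beta-b}^2\Big\},
\qquad \lambda>0,\quad \sigma,\tau\ge0,
\end{equation}
which is solved in the first stage of their proximal majorization-minimization
algorithm. Their oracle inequality \cite[Theorem 3.1]{TWST}, which they call the
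main theorem, is our subject.\footnote{Statements and numbers from \cite{SvdG17}
and \cite{TWST} refer to the arXiv versions, the latter dated May 2020. The
convergence analysis of the algorithm in \cite{TWST} is a separate matter and is
not treated here.}

Let $\hb$ solve \eqref{eq:prob} and let $\he:=b-X\hb$. What makes the
square-root loss harder to analyze than least squares is that the effective
penalty level depends on $\norm{\he}$, which must therefore be bounded from
below. Both \cite[Lemma 4]{SvdG17} and \cite[Lemmas 3.3 and 3.4]{TWST} do this
indirectly. They assume that $\he\ne0$, use the optimality conditions to bound
$\norm{X(\hb-\tb)}^2$ in terms of $\norm{\he}$, insert the square root of this
bound into the triangle inequality, and solve the resulting nonlinear inequality
for $\norm{\he}$. The prediction error is thus estimated twice, once for the
residual and once for the theorem.

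In this paper, we remove the first of these two estimates. The lower bound is
read off from $\norm{\he}\ge\ip{\eps}{\he}/\norm{\eps}$, whose right-hand side is
affine in $\hb$. It takes one line, it is at least twice as large as the earlier
bound, and it proves that $\he\neq0$. The rest of the argument also becomes
shorter. The convex hulls and conjugate functions used for
\cite[Lemma 3.1]{TWST} are replaced by splitting an inner product into two parts,
and the two cases in the proof of the theorem are replaced by one chain of
inequalities. No result of \cite{SvdG17} or \cite{TWST} is used.

The individual tools are known. The projection inequality is the subgradient
inequality for the square-root loss at $\tb$. It was used in \cite{BCW11} to
derive a cone condition; see also the design-dependent residual bound in
\cite[Theorem 2]{BCW14}. For the srLasso, overfitting was excluded under a
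different condition in \cite{vdGS}. The passage from the optimality condition to
a sharp inequality follows Koltchinskii, Lounici and Tsybakov \cite{KLT11}, as it
does in \cite{SvdG17,TWST}; a general version for least squares is in
\cite[Sections 3 and 4]{BLT17}. Compatibility conditions written with a difference
of two norms, as in \eqref{eq:compat} below, appear in \cite{BCW14,DHL17}. Our
contribution is to observe that the projection inequality, combined with one
comparison of objective values, gives all the control of the residual that the
theorem needs.

The statement in \cite{TWST} requires a correction. Two of its constants contain
$\tau$ where the argument given there produces $\tau\norm{\eps}$. We put a
parameter $\theta\ge0$ in these two places and prove the inequality whenever
$\theta\ge\tau\norm{\eps}-1$. This gives the corrected statement
($\theta=\tau\norm{\eps}$) without any restriction, and the printed statement
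($\theta=\tau$) when $\tau(\norm{\eps}-1)\le1$. In Section \ref{sec:sharp} we show
that the inequality fails for every smaller $\theta$, so the remaining cases of
the printed statement are false.

\section{Preliminary}

For $S\subseteq\{1,\ldots,n\}$, let $\Sc$ be its complement. Given $z\in\R^n$, we
write $z_S\in\R^n$ for the vector obtained by setting the entries outside $S$ to
zero, and $z^{\Sc}\in\R^{|\Sc|}$ for the subvector indexed by $\Sc$. The dual of a
norm $p$ is $p_*(w):=\max\{\ip{w}{z}\mid p(z)\le1\}$, so that
$|\ip{w}{z}|\le p_*(w)p(z)$. The next two notions are due to van de Geer
\cite{vdG14}.

\begin{definition}
A norm $p$ on $\R^n$ is weakly decomposable for $S$, and $S$ is called allowed,
if some norm $p^{\Sc}$ on $\R^{|\Sc|}$ satisfies
\begin{equation}\label{eq:wd}
N(z):=p(z_S)+p^{\Sc}(z^{\Sc})\le p(z),\qquad\forall\,z\in\R^n.
\end{equation}
\end{definition}

\begin{definition}\label{def:eig}
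For an allowed set $S$ and $L>0$, the $p$-eigenvalue and the $p$-effective
sparsity are
\[
\delta_p(L,S):=\min\big\{\norm{Xz_S-Xz_{\Sc}}\ \big|\ p(z_S)=1,\
p^{\Sc}(z^{\Sc})\le L\big\},\qquad
\Gamma_p(L,S):=\frac{1}{\delta_p(L,S)},
\]
with $\Gamma_p(L,S)=+\infty$ if $\delta_p(L,S)=0$.
\end{definition}

\section{The oracle property of the regularized square-root regression problem}

All statements below are deterministic. As in \cite{TWST}, we take $\eps\ne0$,
denote the solution set of \eqref{eq:prob} by $\Omega(\sigma,\tau)$, and for an
allowed set $S$ let
\[
\lambda_0=\frac{p_*(X^T\eps)}{\norm{\eps}},\qquad
\lambda_m=\max\Big\{\frac{p_*((X^T\eps)_S)}{\norm{\eps}},\
\frac{p_*^{\Sc}((X^T\eps)^{\Sc})}{\norm{\eps}},\
p_*(\tb_S),\ p_*^{\Sc}(\tb^{\Sc})\Big\}.
\]
Given $\theta\ge0$, we further set
\begin{gather*}
n_p=\frac{\lambda p(\tb)}{\norm{\eps}},\qquad
\omega=\frac{\sigma p_*(\tb)p(\tb)}{\norm{\eps}},\qquad
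t_1=1+\frac{\tau\norm{\eps}+\omega}{2},\qquad
t_2=2+\theta+\omega,\\
c_u=t_1+n_p,\qquad
a=\big(\lambda_0+\sigma p_*(\tb)c_u\big)\frac{t_1}{\lambda},\qquad
\nu=1-a-\frac{2\lambda_0n_p}{\lambda},\qquad
c_l=\frac{\nu}{2+n_p+\omega},\\
\hl=\frac{\lambda c_l}{1+\theta c_l},\qquad
\tl=\lambda c_u,\qquad
\tl_m=\lambda_m(1+\sigma c_u).
\end{gather*}
The parameter $\theta$ enters only $t_2$ and $\hl$. For $\theta=\tau$ these are
exactly the constants of \cite{TWST}, with $\omega$ and $\nu$ as abbreviations.
We make two assumptions.

\begin{assumption}\label{as:wd}
The norm $p$ is weakly decomposable for $S$.
\end{assumption}

\begin{assumption}\label{as:lam}
The parameter $\lambda$ satisfies $\lambda>\tl_m(c_u+t_2)+2\lambda_mn_p$.
\end{assumption}

\begin{remark}\label{rem:roots}
Assumption \ref{as:lam} is the condition on $\lambda$ in
\cite[Theorem 3.1]{TWST}, written without square roots. Indeed, substituting
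$c_u=t_1+n_p$ gives
\begin{align*}
\tl_m(c_u+t_2)+2\lambda_mn_p-\lambda
&=\lambda_m\big(\sigma n_p^2+(3+2\sigma t_1+\sigma t_2)n_p
+(1+\sigma t_1)(t_1+t_2)\big)-\lambda\\
&=s_1\lambda^2-s_2\lambda+s_3,
\end{align*}
where
\[
s_1=\frac{\sigma\lambda_mp^2(\tb)}{\norm{\eps}^2},\quad
s_2=1-\frac{\lambda_m(3+2\sigma t_1+\sigma t_2)p(\tb)}{\norm{\eps}},\quad
s_3=\lambda_m(1+\sigma t_1)(t_1+t_2).
\]
The condition in \cite{TWST} is that $s_2>0$ and that $\lambda$ lies strictly
between the roots of this quadratic. For $s_1>0$ this is equivalent to Assumption
\ref{as:lam}, which also makes sense for $s_1=0$. The further hypotheses $\nu>0$
and $\he\ne0$ in \cite[Assumption 3.1]{TWST} are not imposed here.
\end{remark}

One lemma suffices for the theorem. It locates the effective penalty level
$\lambda\kappa$.

\begin{lemma}\label{lem:res}
Let $\theta\ge\max\{0,\tau\norm{\eps}-1\}$ and let Assumptions \ref{as:wd} and
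\ref{as:lam} hold. Then $\nu>0$ and $\hl>\tl_m$. Moreover, every
$\hb\in\Omega(\sigma,\tau)$ satisfies
$\nu\norm{\eps}\le\norm{\he}\le c_u\norm{\eps}$ and
\begin{equation}\label{eq:kappa}
\hl\norm{\eps}\le\lambda\kappa\le\tl\norm{\eps},
\qquad\mbox{where}\quad \kappa:=\Big(\tau+\frac{1}{\norm{\he}}\Big)^{-1}.
\end{equation}
\end{lemma}

We can now state the oracle inequality. The proofs of both results are in the
appendix.

\begin{theorem}\label{thm:main}
Let $\theta\ge\max\{0,\tau\norm{\eps}-1\}$ and $\delta\in[0,1)$, and let
Assumptions \ref{as:wd} and \ref{as:lam} hold. Then every
$\hb\in\Omega(\sigma,\tau)$ and every $\beta\in\R^n$ supported in $S$ satisfy
\begin{equation}\label{eq:oracle}
\begin{split}
&\norm{X(\hb-\tb)}^2+2\delta\Big((\hl-\tl_m)p^{\Sc}(\hb^{\Sc})
+(\tl+\tl_m)p(\hb_S-\beta)\Big)\norm{\eps}\\
&\quad\le\norm{X(\beta-\tb)}^2
+\Big((1+\delta)(\tl+\tl_m)\Gamma_p(L_S,S)\norm{\eps}\Big)^2
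+2\sigma c_u\norm{\hb-\tb}\norm{\beta-\tb}\norm{\eps},
\end{split}
\end{equation}
where
\[
L_S:=\frac{\tl+\tl_m}{\hl-\tl_m}\cdot\frac{1+\delta}{1-\delta}.
\]
\end{theorem}

\begin{remark}
For $\theta=\tau$, \eqref{eq:oracle} is the inequality printed in
\cite[Theorem 3.1]{TWST}. The proof there passes from
$\norm{\he}\ge c_l\norm{\eps}$ to $\kappa\ge c_l\norm{\eps}/(1+\tau c_l)$, but what
follows is
\[
\kappa\ge\frac{c_l\norm{\eps}}{1+\tau\norm{\eps}c_l}.
\]
Restoring the missing factor amounts to taking $\theta=\tau\norm{\eps}$, which
Theorem \ref{thm:main} always permits. Decreasing $\theta$ weakens Assumption
\ref{as:lam} and strengthens \eqref{eq:oracle}, so the choice
$\theta=\max\{0,\tau\norm{\eps}-1\}$ improves on the corrected statement whenever
$\tau>0$. For $\sigma=\tau=\theta=0$, Assumption \ref{as:lam} reads
$\lambda>3(1+n_p)\lambda_m$, and Theorem \ref{thm:main} implies
\cite[Theorem 1]{SvdG17}.
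\end{remark}

\section{The necessity of the condition on $\theta$}\label{sec:sharp}

This section is not needed for the proof of Theorem \ref{thm:main}. It shows that
the range of $\theta$ cannot be enlarged for any value of
$(\sigma,\tau,\norm{\eps})$.

\begin{proposition}\label{prop:counter}
Let $\sigma,\tau\ge0$, $e>0$ and $0\le\theta<\tau e-1$. There is an instance of
\eqref{eq:prob} with $p=\norm{\cdot}_1$ and $\norm{\eps}=e$ in which Assumptions
\ref{as:wd} and \ref{as:lam} hold, $\nu>0$ and $\he\ne0$, but \eqref{eq:oracle}
fails for $\beta=0$ and some $\delta\in(0,1)$.
\end{proposition}

\begin{proof}
Define $\delta\in(0,1)$ by $\delta^2=(2+\theta)/(1+\tau e)$. Take $S=\{1\}$,
$p^{\Sc}=|\cdot|$ and, for small $t>0$,
\[
X=\begin{pmatrix}t^{-1}&0\\0&t^{-1/2}\\0&0\end{pmatrix},\quad
\tb=\begin{pmatrix}0\\t\end{pmatrix},\quad
\eps=\begin{pmatrix}0\\0\\e\end{pmatrix},\quad
\lambda=\delta\Big(\tau+\frac{1}{\sqrt{e^2+\delta^2t}}\Big)-\sigma(1-\delta)t>0.
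\]
The point $\hb=(1-\delta)\tb$ has the residual $\he=(0,\delta\sqrt t,e)^T\ne0$.
At this point the terms of \eqref{eq:prob} other than $\lambda p$ have the gradient
\[
\sigma\hb-\big(\tau+\norm{\he}^{-1}\big)X^T\he=(0,-\lambda)^T.
\]
Since $(0,1)^T\in\partial p(\hb)$, we have $\hb\in\Omega(\sigma,\tau)$. Also
$\lambda_0=0$, $\lambda_m=t$, and $\Gamma_p(L,S)=t$ for every $L>0$.

Let $t\downarrow0$. Then $\lambda e\to\delta(1+\tau e)$, the constants
$t_1,t_2,c_u$ remain bounded, and $n_p,\omega,a,\tl_m$ tend to zero. Hence
Assumption \ref{as:lam} holds for small $t$, and
\[
\nu\to1,\qquad c_l\to\frac12,\qquad
\hl e\to\frac{\delta(1+\tau e)}{2+\theta}=\frac1\delta.
\]
For $\beta=0$, the right-hand side of \eqref{eq:oracle} is $t+O(t^2)$, while the
left-hand side is
\[
\delta^2t+2\delta(\hl-\tl_m)(1-\delta)te=\big(1+(1-\delta)^2+o(1)\big)t.
\]
Thus \eqref{eq:oracle} fails for all sufficiently small $t$.
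\end{proof}

With $\theta=\tau$ and $\sigma>0$, these instances have $s_1>0$ and meet every
hypothesis of \cite[Theorem 3.1]{TWST}, by Remark \ref{rem:roots}. For example,
if $\tau=1$ and $\norm{\eps}=11$, the ratio of the left-hand side to the
right-hand side tends to $5/4$. For given $(\sigma,\tau,\norm{\eps})$, the printed
statement therefore holds in all instances if and only if
$\tau(\norm{\eps}-1)\le1$.

\section{Conclusion}

We have proved the sharp oracle inequality for \eqref{eq:prob} from one comparison
of objective values, one projection of the residual onto the noise, and one use of
the optimality condition. The projection replaces the indirect residual estimate
of the earlier proofs and turns their non-overfitting assumption into a
consequence. It is also accurate enough to yield the exact range in which the
constants printed in \cite{TWST} are valid.

\section{Appendix}

This appendix proves Lemma \ref{lem:res} and then Theorem \ref{thm:main},
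starting from the definitions.

\bigskip
\noindent\textbf{Proof for Lemma \ref{lem:res}.}
\begin{proof}
Splitting the inner products over $S$ and $\Sc$, we get from the definition of
$\lambda_m$ that
\begin{equation}\label{eq:dual}
|\ip{\eps}{Xz}|\le\lambda_m\norm{\eps}N(z),\qquad
|\ip{\tb}{z}|\le\lambda_mN(z),\qquad\forall\,z\in\R^n.
\end{equation}
Since $N\le p$, this gives $\lambda_0\le\lambda_m$ and $p_*(\tb)\le\lambda_m$, and
so $\lambda a\le\tl_mt_1$. By Assumption \ref{as:lam},
\[
\lambda\nu\ge\lambda-\tl_mt_1-2\lambda_mn_p>\tl_m(t_2+n_p).
\]
Hence $0<\nu\le1$ and
$\hl=\lambda\nu/(2+n_p+\omega+\theta\nu)\ge\lambda\nu/(t_2+n_p)>\tl_m$.

Comparing the objective values at $\hb$ and $\tb$, and using
$\norm{\tb}^2\le p_*(\tb)p(\tb)$, we have
\[
\norm{\he}+\lambda p(\hb)\le\norm{\eps}+\lambda p(\tb)
+\frac\sigma2\norm{\tb}^2+\frac\tau2\norm{\eps}^2\le c_u\norm{\eps}.
\]
Thus $\norm{\he}\le c_u\norm{\eps}$ and
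$\lambda p(\hb-\tb)\le(c_u+n_p)\norm{\eps}=(t_1+2n_p)\norm{\eps}$. Now project
$\he=\eps-X(\hb-\tb)$ onto $\eps$. As $a\ge\lambda_0t_1/\lambda$,
\[
\norm{\he}\ge\frac{\ip{\eps}{\he}}{\norm{\eps}}
\ge\norm{\eps}-\lambda_0p(\hb-\tb)
\ge\Big(1-\frac{\lambda_0(t_1+2n_p)}{\lambda}\Big)\norm{\eps}
\ge\nu\norm{\eps}.
\]
Finally, $\tau\norm{\eps}\le1+\theta$ and $2c_l\le\nu\le1$ give
\[
\frac{\lambda}{\tl}=\frac1{c_u}\le\frac{\norm{\eps}}{\kappa}
=\frac{\norm{\eps}}{\norm{\he}}+\tau\norm{\eps}
\le\frac1\nu+1+\theta\le\frac1{c_l}+\theta=\frac{\lambda}{\hl},
\]
which is \eqref{eq:kappa}.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{thm:main}.}
\begin{proof}
Put $A=\tl+\tl_m$ and $B=\hl-\tl_m$, which are positive by Lemma \ref{lem:res}.
We may suppose that $\Gamma:=\Gamma_p(L_S,S)$ is finite. Write
\[
d=\hb-\tb,\qquad h=\hb-\beta,\qquad
u=p(h_S)=p(\hb_S-\beta),\qquad v=p^{\Sc}(h^{\Sc})=p^{\Sc}(\hb^{\Sc}).
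\]
Then
\begin{equation}\label{eq:compat}
u-v/L_S\le\Gamma\norm{Xh}.
\end{equation}
Indeed, if the left-hand side is positive, then $z=(h_S-h_{\Sc})/u$ is feasible in
Definition \ref{def:eig}, and so $u\le\Gamma\norm{Xh}$.

Since $\he\ne0$ by Lemma \ref{lem:res}, the optimality condition for
\eqref{eq:prob} reads $\kappa^{-1}X^T\he-\sigma\hb\in\lambda\partial p(\hb)$.
Together with \eqref{eq:wd}, it yields
\[
\sigma\ip{\hb}{h}-\kappa^{-1}\ip{\he}{Xh}
\le\lambda\big(p(\beta)-p(\hb)\big)
\le\lambda\big(p(\beta)-p(\hb_S)-v\big)\le\lambda(u-v).
\]
With $R:=\norm{d}\norm{\beta-\tb}$, the second bound in \eqref{eq:dual} gives
\[
-\ip{\hb}{h}=-\ip{\tb}{h}+\ip{d}{\beta-\tb}-\norm{d}^2\le\lambda_m(u+v)+R.
\]
As $Xd=\eps-\he$, these two inequalities, \eqref{eq:dual} and \eqref{eq:kappa}
imply
\begin{align*}
\ip{Xd}{Xh}&\le\lambda_m\norm{\eps}(u+v)+\lambda\kappa(u-v)
+\sigma\kappa\big(\lambda_m(u+v)+R\big)\\
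&\le(Au-Bv+\sigma c_uR)\norm{\eps}.
\end{align*}
We combine this with the identity
$\norm{Xd}^2-\norm{X(\beta-\tb)}^2=2\ip{Xd}{Xh}-\norm{Xh}^2$, the relation
$(1-\delta)B=(1+\delta)A/L_S$, and \eqref{eq:compat}:
\begin{align*}
&\norm{Xd}^2-\norm{X(\beta-\tb)}^2+2\delta(Au+Bv)\norm{\eps}
-2\sigma c_uR\norm{\eps}\\
&\qquad\le2(1+\delta)A\norm{\eps}\,(u-v/L_S)-\norm{Xh}^2\\
&\qquad\le2(1+\delta)A\Gamma\norm{\eps}\norm{Xh}-\norm{Xh}^2
\ \le\ \big((1+\delta)A\Gamma\norm{\eps}\big)^2.
\end{align*}
This is \eqref{eq:oracle}.
\end{proof}

\end{document}
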